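# Asymptotically Optimal Data-Enabled Control of Input-Constrained Linear Gaussian Systems with Spectral Radius at Most One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output-feedback control of an unknown linear system whose inputs must lie in a compact convex neighbourhood of the origin. The system is controllable and observable, has spectral radius at most one, and is driven by nondegenerate Gaussian noise. The stage cost is convex and grows like a power of the output. We construct a single data-enabled algorithm that, on every such system, almost surely attains the least long-run average cost achievable by any causal controller that knows the model. Its excess cost after $t$ steps is almost surely at most $t^{1/2+o(1)}$. The algorithm needs no order bound, initial stabilizing controller or reset, and Jordan blocks on the unit circle are allowed. The key step is a proof that the optimal constrained feedback has stretched-exponential state tails. The guarantee is asymptotic, and the algorithm is not computationally efficient.

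## I. Introduction

Data-enabled predictive control (DeePC) replaces a system model by Hankel matrices of measured trajectories [2]. Coulson, Lygeros and Dörfler [1] apply it to an unknown stochastic linear system with constrained inputs and a convex cost. They show that its regularizer arises from Wasserstein robustness. Their guarantee bounds the expected DeePC objective under a resampled data matrix, rather than the cost incurred in closed loop. Later work gives practical stability under small bounded noise [3] and finite-sample bounds for a single planned trajectory [4]. It is also known that DeePC predictions are biased [5].

This paper addresses the question behind [1]: can input/output data alone deliver the cost of the best controller that knows the system? The quadcopter of [1] shows the difficulty. It consists of chains of integrators, its inputs are bounded, and its noise is unbounded. The optimal controller is therefore nonlinear. A longer experiment gives better predictions, but it also lets the state drift further, and bringing the state back then requires better predictions still.

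Work on bounded inputs under unbounded noise has concentrated on stability. For known systems, mean-square boundedness is proved for Lyapunov stable plants in [6], [7], and results for critically stable plants are reported in [8]. For unknown systems, [9], [10] give stability bounds with a measured state and $\|A\|\le1$.

A second line of work bounds regret. Rates of order $\sqrt t$ are known for unconstrained linear quadratic control [11], with extensions to output feedback in [12]. They are also known for convex costs against linear policies [13] and for chance constraints with a measured state [14]. Nonlinear benchmarks are treated for scalar systems in [15] and for episodic problems with resets in [16]. To our knowledge, convergence to the optimal cost in the present setting was not known, even without a rate.

We use the DeePC regularizer twice. With a positive sign, it yields a feedback that recovers from large states using small inputs. This builds on low-gain design [17] and regularized data-driven linear quadratic control [18]. With a negative sign, it drives exploration in a dynamic program. This builds on optimism with a bounded value function [19], [20] and the confidence bounds of [21]. Truncating the Kalman predictor [12] and the vanishing discount and occupation measure arguments [22] are standard.

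*Contributions:* Under the assumptions of Section II, we prove that one algorithm attains the optimal average cost with almost sure regret $t^{1/2+o(1)}$. We also prove that the optimal model-based feedback keeps the Kalman state estimate within a polylogarithmic range with high probability. This second result allows exploration to be confined to a small region at negligible cost.

*Organization:* Section II states the problem. Section III introduces the predictor and the two control problems solved by the algorithm. Section IV contains the results and proofs. Section V revisits the quadcopter, and Section VI concludes.

*Notation:* We write $|\cdot|$ for the Euclidean or induced norm and $\mathrm{col}$ for stacking. The symbols $c>0$ and $O(1)$ denote constants that may change between occurrences, and $a\lesssim b$ means $a\le O(1)\,b$. Constants depend only on the system, the noise covariance, the input set and the cost.

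## II. Problem Statement

Consider the system
$$x(t+1)=Ax(t)+Bu(t)+Ev(t),\qquad y(t)=Cx(t)+Du(t)+Fv(t),\tag{1}$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathcal U\subset\mathbb R^m$, $y(t)\in\mathbb R^p$ and an arbitrary fixed $x(0)$. We assume the following throughout.

- **(A1)** $(A,B)$ is controllable, $(A,C)$ is observable, and $A$ has spectral radius at most one.
- **(A2)** The $v(t)$ are i.i.d. zero-mean Gaussian, and $\mathrm{col}(Ev,Fv)$ has positive definite covariance.
- **(A3)** $\mathcal U$ is compact and convex, and contains a ball of radius $\bar u\in(0,1]$ around $0$.
- **(A4)** The cost $f:\mathbb R^m\times\mathbb R^p\to\mathbb R$ is convex. For some $q\ge1$ and $c_1,c_2>0$, we have $c_1|y|^q-c_2\le f(u,y)\le c_2(1+|y|^q)$ whenever $u\in\mathcal U$.

By adding a constant, we take $f\ge0$ on $\mathcal U\times\mathbb R^p$.

A controller is *admissible* if it chooses $u(t)\in\mathcal U$ as a measurable function of the inputs and outputs before time $t$ and of independent randomization. It may be nonlinear, and may be designed with full knowledge of (1), the noise law and $x(0)$. We seek one admissible controller, depending only on $\mathcal U$ and $f$, whose long-run average cost is as low as that of any admissible controller.

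## III. Preliminaries

### A. Innovation Form

Let $\Sigma$, $K$ and $\Lambda\succ0$ be the error covariance, gain and innovation covariance of the steady-state Kalman predictor. By (A1) and (A2), $A_K:=A-KC$ is Schur stable. If $x(0)\sim\mathcal N(0,\Sigma)$, the inputs and outputs under any admissible controller obey
$$x(t+1)=Ax(t)+Bu(t)+Ke(t),\qquad y(t)=Cx(t)+Du(t)+e(t).\tag{2}$$
Here $x$ now denotes the predictor state, started at $0$, and the $e(t)$ are i.i.d. $\mathcal N(0,\Lambda)$.

Given the randomization, the pair $(y(0),x(1))$ in (1) has a positive density, whether the initial state is fixed or Gaussian. The two laws of $(u,y)$ thus have the same null sets. It therefore suffices to prove almost sure statements for (2), which we use from now on.

Let $\ell(x,u):=\mathbb E f(u,Cx+Du+e)$ and $\ell_t:=\ell(x(t),u(t))$. Let $\mathbb E_t$ denote expectation given $u(t)$ and the past. Observability and boundedness of $\mathcal U$ give
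$$|x(t)|+|x(t+n)|\lesssim\sum_{j<n}\big(1+|y(t+j)|+|e(t+j)|\big).\tag{3}$$
By (A4), it follows that
$$\mathbb E_t\sum_{j<n}\ell_{t+j}\ge c|x(t)|^q-O(1).\tag{4}$$

### B. The DeePC Predictor and Its Regularizer

Given $L$, let the *window* $z(t)$ stack the inputs and outputs at times $t-L,\dots,t-1$, and let $\psi:=\mathrm{col}(z,u)$. Then $z(t+1)=\Pi\psi(t)+Sy(t)$ for fixed shift matrices $\Pi,S$. Let $\mathcal Z_\varrho$ be the set of windows whose inputs lie in $\mathcal U$ and whose outputs each have norm at most $\varrho$. Define
$$\mathcal Kz(t):=\sum_{j=1}^LA_K^{j-1}\big((B-KD)u(t-j)+Ky(t-j)\big),\qquad \Theta\psi:=C\mathcal Kz+Du.$$
With $d(t):=CA_K^Lx(t-L)$, equation (2) gives
$$x(t)=\mathcal Kz(t)+A_K^Lx(t-L),\qquad y(t)=\Theta\psi(t)+d(t)+e(t).\tag{5}$$

At time $t$, let $\Psi$ and $Y$ have columns $\psi(s)$ and $y(s)$ for $L\le s<t$. Together they form the Hankel matrix of depth $L+1$. Put $G_t:=I+\Psi\Psi^T$. The least-norm solution $(g,\sigma)$ of the softened DeePC equation $\Psi g+\sigma=\psi$ satisfies
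$$Yg=Y\Psi^TG_t^{-1}\psi=:\widehat\Theta_t\psi,\qquad |g|^2+|\sigma|^2=\psi^TG_t^{-1}\psi=:\gamma_t(\psi)^2.$$
We call $\gamma_t$ the *regularizer*. Let $\widehat\Lambda_t$ be the empirical second moment of the columns of $Y-\widehat\Theta_t\Psi$.

### C. Recovery and Planning

The algorithm runs in phases. Each phase has its own clock and data, and a *level* $k$ that fixes
$$L=4^k,\quad M=2^{k^2},\quad R=2^{k^3},\quad N=2^{k^4},\quad H=2^{k^5},\quad T=2^{2^k}.$$
For large $k$, each term of the list $L,M,R,N,H,T,e^{cL}$ exceeds any fixed power of the preceding term. We use this repeatedly.

*Recovery.* Using the data at time $t_1:=MN$, define
$$V_i(z):=\min\sum_{j<i}\Big(1+\frac1N\Big)^j\Big(|u_j|^2+\sqrt M\,\gamma_{t_1}(\psi_j)^2\Big).\tag{6}$$
The minimum is over unconstrained inputs, with $z_0=z$, $\psi_j=\mathrm{col}(z_j,u_j)$ and $z_{j+1}=\widehat A\psi_j$, where $\widehat A:=\Pi+S\widehat\Theta_{t_1}$. The $V_i$ are increasing quadratic forms. If their limit $V$ is finite, it satisfies the Bellman equation with a linear minimizer $u=K_{\rm r}z$.

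*Planning.* Using the data at time $t$, put $\chi(\psi):=\min\{1,M(\gamma_t(\psi)+t^{-1/2})\}$. For a function $\varphi$ from windows to $[0,H]$, let
$$Q_\varphi(z,u):=\mathbb E\big[\min\{f(u,y),H\}+\varphi(\Pi\psi+Sy)\big]-2H\chi(\psi),\qquad y\sim\mathcal N(\widehat\Theta_t\psi,\widehat\Lambda_t).\tag{7}$$
For $z\in\mathcal Z_R$, let $\mathcal T_J\varphi(z)$ be the projection of $\min_{u\in\mathcal U}Q_\varphi(z,u)-J$ onto $[0,H]$. For other $z$, let it equal $H$.

The operator $\mathcal T_J$ is monotone and preserves lower semicontinuity, jointly with the data. Since $\mathcal U$ is compact, its iterates from $0$ increase to a fixed point $\varphi_J$, and measurable minimizers exist. Let $\widehat J$ be the least nonnegative multiple of $1/T$ for which $\varphi_{\widehat J}\le H/2$ on $\mathcal Z_M$. The value $2H$ always qualifies. We call $(\widehat J,\widehat h)$, with $\widehat h:=\varphi_{\widehat J}$, the *plan*.

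## IV. Main Results

**Theorem IV.1 (Optimal Cost from Data):** *Under (A1)–(A4), there is a finite number $J^\star$, independent of $x(0)$, with the following properties.*

*(i) Every admissible controller satisfies, almost surely,*
$$\liminf_{t\to\infty}\frac1t\sum_{s<t}f(u(s),y(s))\ge J^\star.$$

*(ii) Algorithm 1 is admissible and depends only on $\mathcal U$ and $f$. Almost surely, for all sufficiently large $t$,*
$$\sum_{s<t}f(u(s),y(s))\le tJ^\star+\sqrt t\;2^{3(\log_2\log_2t)^5}.$$

The proof rests on a result about the model-based problem.

**Theorem IV.2 (Tails of the Optimal Feedback):** *Under (A1)–(A4), there is a convex function $h$, with $1+|x|\lesssim h(x)\lesssim(1+|x|)^{qn+1}$, such that*
$$J^\star+h(x)=\min_{u\in\mathcal U}\big\{\ell(x,u)+\mathbb Eh(Ax+Bu+Ke)\big\}.\tag{8}$$
*Moreover, there are $\kappa,\lambda_0>0$ such that (2), under any measurable minimizer in (8) and from any initial state, satisfies*
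$$\mathbb P\Big\{\max_{s\le t}h(x(s))>4\lambda\Big\}\le2t\,e^{-\lambda^\kappa}\quad\text{for all }t\text{ and all }\lambda\ge\max\{\lambda_0,h(x(0))\}.\tag{9}$$

---

**Algorithm 1** (one phase of level $k$; the first phase has $k=1$)

1. *Experiment.* For $t<t_1$, apply i.i.d. inputs, uniform on the ball of radius $\bar u$.
2. Compute $V$ and $K_{\rm r}$ from (6). Abort if $V$ is not finite.
3. *Recovery.* While $z(t)\notin\mathcal Z_M$, apply $K_{\rm r}z(t)$. Abort instead if this input is not in $\mathcal U$.
4. *Planning.* Update the plan if there is none, or if $t$ or $\det G_t$ has more than doubled since the last update. If $\widehat h(z(t))=H$, go to step 3. Otherwise apply a minimizer of $Q_{\widehat h}(z(t),\cdot)$ over $\mathcal U$ and repeat step 4.

The phase is *completed* at the first $t\ge\max\{T,t_1\}$ with $z(t)\in\mathcal Z_R$, and is aborted if $t$ first reaches $2T$. After completion, the next level is $k+1$. After an abort, it is the larger of $k+1$ and the total elapsed time.

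---

**Remark IV.1:** The spectral radius condition is necessary. Suppose $w^*A=\zeta w^*$ with $|\zeta|>1$ and $w\ne0$. In (1), $\zeta^{-t}w^*x(t)$ converges to a bounded term plus a nonconstant Gaussian variable. Under every controller, the state then grows exponentially with positive probability (cf. [7]). •

**Remark IV.2:** The exponent $1/2$ cannot be lowered, because the realized cost fluctuates even when the model is known. Take $x(t+1)=u(t)+v_1(t)$, $y(t)=x(t)+v_2(t)$ and $f=|y|$, with independent noises. Given the past, $|y(t)|$ stochastically dominates $|v_1+v_2|$, whose mean is $J^\star$. A quantile coupling and the law of the iterated logarithm exclude an almost sure bound of order $\sqrt t$. •

### A. The Model-Based Problem

In complex Jordan coordinates, $x$ consists of a Schur stable part $x_{\rm s}$ and blocks $b$ of sizes $\nu_b$ with eigenvalues on the unit circle. A block with eigenvalue $\zeta$ evolves freely as $\xi_i^+=\zeta\xi_i+\xi_{i-1}$, with $\xi_0=0$. Put
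$$\tau_b:=\max_{1\le i\le\nu_b}|\xi_i|^{1/i},\qquad \Phi(x):=1+|x_{\rm s}|^q+\sum_b\tau_b^{\,q\nu_b+1},\qquad a:=qn+1.$$
Then $1+|x|\lesssim\Phi(x)\lesssim(1+|x|)^a$ and $\Phi(x+x')\lesssim\Phi(x)+\Phi(x')$.

**Lemma IV.1:** *Statements (a)–(c) concern (2) without noise.*

*(a) For every integer $s>n$, each $|x|\le1$ is steered to $0$ at time $4s$ by an input that vanishes outside $[s,4s)$ and has $|u(t)|\lesssim1/s$.*

*(b) Each $x$ is steered to $0$ with $|u(t)|\le\bar u/2$ and $\sum_t|x(t)|^q\lesssim\Phi(x)$, in a time $s$ with $3\le s\lesssim\Phi(x)^{1/2}$.*

*(c) If $\tau_b$ is large enough at time $0$, there is $s\le\tau_b$ such that $\sum_{t<s}|x(t)|^q\gtrsim\tau_b^{\,q\nu_b+1}$ for all inputs in $\mathcal U$.*

*(d) For $\epsilon\in(0,1]$ and $s\ge3$, there is an input $u^\circ$, causal in $e$, with $|u^\circ(t)|\le\epsilon$, such that the state $x^\circ$ of (2) started at $0$ satisfies*
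$$\mathbb E\max_{t\le s}|x^\circ(t)|^a\lesssim(\epsilon^{-1}\log s)^{O(1)}.$$

*Proof:* We may first steer the system $\tilde x^+=A\tilde x+\iota$, which has arbitrary increments $\iota$. Indeed, choose $K_0$ with $A+BK_0$ nilpotent, and let $\delta^+=(A+BK_0)\delta+\iota$ with $\delta(0)=0$. Then $\tilde x-\delta$ is a trajectory with input $-K_0\delta$, and $|\delta(t)|\lesssim\max_{1\le j\le n}|\iota(t-j)|$. Complex trajectories can be replaced by their real parts.

Consider a block of size $\nu$. Its last coordinate evolves freely as $\zeta^tP(t)$, where
$$P(t)=\sum_i\binom t{\nu-i}\zeta^{i-\nu}\xi_i(0).$$
Fix a smooth function $\theta$ equal to $1$ on $[0,2]$ and $0$ on $[3,\infty)$. For $s\ge\max\{\tau_b,n+1\}$, prescribe
$$\xi_\nu(t)=\zeta^t\theta(t/s)P(t),\qquad \xi_{i-1}(t)=\xi_i(t+1)-\zeta\xi_i(t).$$
The required increment is $\xi_0(t)$, applied to the first coordinate, and it vanishes outside $[s,3s)$. On $[0,4s]$, the $j$th difference of $P$ is $O(s^{\nu-j}\tau_b/s)$. By the product rule, $|\xi_0|\lesssim\tau_b/s$ and $|\xi_i|\lesssim s^\nu$.

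For (a), use the given $s$ in every block, and remove the stable part by one exponentially small increment at time $s$. For (b), use a large multiple of $1+\tau_b$ in block $b$, and remove the stable part after $O(\log(2+|x_{\rm s}|))$ steps.

For (c), equivalence of norms on polynomials of degree less than $\nu$ gives, for large $s\le\tau_b$,
$$\Big(\frac1s\sum_{t<s}|P(t)|^q\Big)^{1/q}\gtrsim\max_is^{\nu-i}|\xi_i(0)|\ge s^\nu\frac{\tau_b}s.$$
Bounded inputs change $\xi_\nu(t)$ by $O(s^\nu)$. Take $s$ to be a small fixed multiple of $\tau_b$.

For (d), apply (a) to a basis, with $s_0=n+\lceil(\epsilon^{-1}\log s)^2\rceil$ in place of $s$. Cancel each $Ke(t)$ by superposition. The resulting input and state are centred Gaussian, with second moments $O(1/s_0)$ and $O(s_0^{2n+1})$. Switch the input off the first time it would exceed $\epsilon$. This happens by time $s$ with probability $O(se^{-c\log^2s})$, and the state is always $O(s^n(1+\max_{t<s}|e(t)|))$. The claim follows from the Gaussian maximal inequality and Cauchy–Schwarz. ∎

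We use the following standard fact [23, Ch. 9]. For (2) with a compact input set and a continuous stage cost bounded below, the discounted value function is the limit of value iteration and satisfies the Bellman equation. In particular, it is convex when the stage cost and input set are convex.

*Proof (Theorem IV.2):* **Step 1: the optimality equation.** Let $J_\alpha$ be the value function for the stage cost $\ell$ and discount $\alpha\in[1/2,1)$. Put $\mu_\alpha:=\inf J_\alpha$ and $h_\alpha:=J_\alpha-\mu_\alpha$.

From a state $x$, add the inputs of Lemma IV.1(b) and (d), with $\epsilon=\bar u/2$. This *cycle* is admissible and has expected cost $O(\Phi(x))$. It ends at a random state $X_x$ with
$$\mathbb E\Phi(X_x)\lesssim(1+\log\Phi(x))^{O(1)}.\tag{10}$$
In particular, $\mathbb E\Phi(X_x)\le\Phi(x)/2+O(1)$. Repeating cycles gives $J_\alpha(x)\lesssim\Phi(x)+(1-\alpha)^{-1}$, so $(1-\alpha)\mu_\alpha\lesssim1$. By (4),
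$$J_\alpha(x)\ge\alpha^n\big(c|x|^q-O(1)+\mu_\alpha\big).$$
Hence $J_\alpha$ has a minimizer $x_\alpha$, bounded uniformly in $\alpha$.

Put $x':=2x-x_\alpha$. Convexity, followed by one cycle, gives
$$h_\alpha(x)\le\tfrac12h_\alpha(x')\le O(\Phi(x))+\tfrac12\mathbb Eh_\alpha(X_{x'}).$$
By (10), $\mathbb E\Phi(X_{x'})\le\Phi(x)+c_0$ for a constant $c_0>0$. The finite number $\beta:=\sup_xh_\alpha(x)/(\Phi(x)+2c_0)$ therefore satisfies $\beta\le O(1)+\frac34\beta$. Thus $0\le h_\alpha\lesssim\Phi$ uniformly in $\alpha$.

Along a sequence $\alpha\to1$, these convex functions converge locally uniformly to some $h$, and $(1-\alpha)\mu_\alpha$ converges. We define $J^\star\ge0$ as its limit. Dominated convergence in the Bellman equation gives (8).

**Step 2: the size of $h$.** Apply a minimizer in (8). Then
$$\mathcal M_t:=h(x(t))+\sum_{i<t}(\ell_i-J^\star)$$
is a martingale. With (4), this gives $\sum_{t<s}|\mathbb Ex(t)|^q\lesssim h(x(0))+s$ for all $s\ge1$. The means form a noise-free trajectory with inputs in $\mathcal U$. Taking $s=1$, and then applying Lemma IV.1(c) to each block, yields $\Phi\lesssim1+h$. We add $1$ to $h$, so that $\Phi\lesssim h\lesssim\Phi$.

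For $\eta\in(0,1]$, convexity gives $h(x)\le h((1-\eta)x)+\eta h(2x)$ and $h(x+\xi)\le h(x)+\eta h(x+\xi/\eta)$. Therefore
$$h((1-\eta)x)\ge(1-O(\eta))h(x),\tag{11}$$
$$h(x+\xi)\le(1+O(\eta))h(x)+O\big((1+|\xi|/\eta)^a\big).\tag{12}$$

**Step 3: a large value of $h$ is unlikely to rise.** Let $\kappa$ be small and $\lambda$ large, and set
$$\Delta=\lambda^{1-\kappa},\qquad\eta=\lambda^{-2\kappa},\qquad s=\lceil\lambda^{1-1/(2a)}\rceil.$$
Suppose $h(x(0))\in[\lambda,4\lambda]$. A *move* ends at the first time $\sigma$ at which $h$ has changed by at least $\Delta$. We claim that it is upward with probability $O(\lambda^{-\kappa})$.

Put $\varsigma:=\min\{\sigma,s\}$. Before time $\varsigma$ we have $|x(t)|\gtrsim\lambda^{1/a}$. By (4) and optional stopping,
$$\lambda^{1/a}\,\mathbb E\varsigma\lesssim\mathbb E\sum_{t<\varsigma+n}\ell_t\le4\lambda+J^\star(\mathbb E\varsigma+n).$$
Hence $\mathbb P\{\sigma>s\}\lesssim\lambda^{-1/(2a)}$.

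Next we bound $\mathcal M_\varsigma$ from below on every path, by replacing the noise. Let $(x^\circ,u^\circ)$ be given by Lemma IV.1(d) with $\epsilon=\eta\bar u/2$. Let $(x^\bullet,u^\bullet)$ be the same construction for an independent copy $e'$ of $e$. Define
$$(\tilde x,\tilde u):=\frac{(x^\bullet,u^\bullet)-(1-\eta)(x^\circ,u^\circ)}\eta,\qquad (x',u'):=(1-\eta)(x,u)+\eta(\tilde x,\tilde u).$$
Since $|\tilde u|\le\bar u$, we have $u'\in\mathcal U$. The noise $e$ cancels in the dynamics. Thus, conditionally on the whole sequence $e$, the pair $(x',u')$ is a causally controlled trajectory driven by $e'$ from $(1-\eta)x(0)$, and $\varsigma$ is a fixed time.

Apply (8) along this trajectory, and use convexity and nonnegativity of $\ell$ and $h$. This gives
$$h((1-\eta)x(0))\le\mathcal M_\varsigma+Z,\qquad Z:=\mathbb E\Big[\sum_{t<s}\ell(\tilde x(t),\tilde u(t))+\max_{t\le s}h(\tilde x(t))\,\Big|\,e\Big].$$
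By Lemma IV.1(d), $\mathbb EZ\lesssim s(\eta^{-1}\log s)^{O(1)}$, which is $O(\lambda^{1-2\kappa})$ for small $\kappa$. By (11), for a suitable constant $c_3$, the variable
$$\mathcal M_\varsigma-\mathcal M_0+Z+c_3\eta\lambda$$
is nonnegative. Its mean is $O(\lambda^{1-2\kappa})$. On an upward move with $\sigma\le s$, it is at least $\Delta-J^\star s\ge\Delta/2$. Markov's inequality proves the claim.

**Step 4: iteration.** Except with probability $te^{-\lambda^\kappa}$, all innovations before time $t$ have norm at most $\lambda^\kappa$. By (8) and Jensen's inequality, $h(Ax+Bu)\le h(x)+J^\star$ for the optimal $u$. For small $\kappa$, (12) then shows that $h$ rises by at most $\Delta$ in one step from any value up to $4\lambda$.

Suppose $h$ exceeds $4\lambda$ by time $t$. Let $t_0$ be the time just after its last visit to $[0,\lambda]$ before this first happens. Then $h(x(t_0))\in(\lambda,\lambda+\Delta]$. Upward moves add at most $2\Delta$, and downward moves subtract at least $\Delta$. So at least $j:=\lfloor\lambda^\kappa\rfloor$ consecutive moves from $t_0$ take place within $[\lambda,4\lambda]$, and at least $(j-1)/3$ of the first $j$ are upward.

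For a fixed value of $t_0$, Step 3 and the strong Markov property bound the probability of this by
$$2^j\big(O(\lambda^{-\kappa})\big)^{(j-1)/3}\le e^{-\lambda^\kappa}.$$
A union bound over $t_0$ gives (9). ∎

*Proof (Theorem IV.1(i)):* Almost surely, the time averages of $|e|$ are bounded. By the martingale law of large numbers, the time averages of $\phi(x(t),u(t),e(t))-\mathbb E_t\phi(x(t),u(t),e(t))$ also tend to zero, for all $\phi$ in a countable dense set of compactly supported continuous functions.

Fix such an outcome, and a subsequence along which the average cost tends to its limit inferior, which we may assume finite. By (3) and (A4), the empirical laws of $(x,u,e)$ are tight along this subsequence. Any limit has the form $\pi\otimes\mathcal N(0,\Lambda)$, and under it $x$ and $Ax+Bu+Ke$ have the same law.

Thus $\pi$ defines a stationary randomized feedback with mean cost $\int\ell\,d\pi$. This is at most the limit inferior, since $f$ is continuous and nonnegative. Comparing discounted costs gives $\int\ell\,d\pi\ge(1-\alpha)\mu_\alpha$ for every $\alpha$. Hence $\int\ell\,d\pi\ge J^\star$. ∎

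### B. One Phase of the Algorithm

Throughout this subsection, $k$ is large and the phase starts with $|x(0)|\le R$. If it stops before time $2T$, we continue with zero inputs for the purpose of defining events.

We use three results from [21, Thm. 1, Lemmas 11 and 12]. For each output coordinate $i$, with probability at least $1-\delta$,
$$\gamma_t\Big(\sum_{L\le s<t}e_i(s)\psi(s)\Big)^2\le2\Lambda_{ii}\log\frac{\sqrt{\det G_t}}\delta\quad\text{for all }t.\tag{13}$$
Moreover, for $t'\le t$,
$$\sum_{L\le s<t}\min\{1,\gamma_s(\psi(s))^2\}\le2\log\det G_t,\qquad\gamma_{t'}^2\le\frac{\det G_t}{\det G_{t'}}\gamma_t^2.\tag{14}$$

**Lemma IV.2:** *With probability $1-O(1/T)$, the following hold at all times $t\le2T$ at which they are defined, and for all $\psi$:*
$$|e(t)|\le L,\quad|A_K^Lx(t)|\le e^{-cL},\quad\log\det G_t\lesssim L^2,\quad|(\widehat\Theta_t-\Theta)\psi|\lesssim L\gamma_t(\psi).$$
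*Moreover, for $t_1\le t\le2T$ and $|d|\le1/T$, the total variation distance between $\mathcal N(\widehat\Theta_t\psi,\widehat\Lambda_t)$ and $\mathcal N(\Theta\psi+d,\Lambda)$ is at most $\chi(\psi)$.*

*Proof:* The first bound follows from Gaussian tails. It implies that all signals are at most $T^{O(1)}$, which gives the next two. By (5),
$$(\widehat\Theta_t-\Theta)G_t^{1/2}=\Big(\sum_s(e(s)+d(s))\psi(s)^T-\Theta\Big)G_t^{-1/2}.$$
The term with $e$ is $O(L)$ by (13) with $\delta=1/T$. The term with $d$ is at most $(\sum_s|d(s)|^2)^{1/2}\le1$, and $|\Theta|\lesssim1$. This proves the fourth bound.

It also shows that the residuals differ from the innovations by a sequence of total energy $O(L^2)$. With Bernstein's inequality for $\sum_se(s)e(s)^T$, we obtain $|\widehat\Lambda_t-\Lambda|\lesssim L^2/\sqrt t$ for $t_1\le t\le2T$. Since $\Lambda\succ0$ is fixed, the total variation distance is at most a constant times the sum of the errors in mean and covariance. Finally, $M$ exceeds every fixed power of $L$. ∎

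Let $\mathcal Lz:=(\Pi+S\Theta)\,\mathrm{col}(z,K_{\rm r}z)$.

**Lemma IV.3:** *With probability $1-O(L^2/\sqrt M)$, the form $V$ is finite, $V(z(t_1))\le R^2$, and for all $z,\xi$,*
$$N^{-O(1)}|z|^2\le V(z)\le|z|^2,\qquad V(S\xi)\lesssim\frac{|\xi|^2}N,$$
$$|K_{\rm r}z|^2\lesssim\frac{V(z)}N,\qquad V(\mathcal Lz)\le\Big(1-\frac1{2N}\Big)V(z).$$

*Proof:* We drop the subscript $t_1$. Regard $w:=\mathrm{col}(u,e)$ as the input of (2), and call $\sum_t|w(t)|$ its *mass*. Let $\Xi_jw$ be the value of $\psi(j)$ produced from rest by an impulse $w$ at time $0$. Put
$$\omega^2:=\sum_{j\le5N}\operatorname{tr}\big(\Xi_j^TG^{-1}\Xi_j\big).$$

*Excitation.* The interval $[L,t_1)$ contains at least $cM$ disjoint blocks of length $10N$. For a block starting at $s$, let $X$ be the sum of $\gamma_s(\psi(t))^2$ over the block. Over this block, $\log\det G_t$ increases by at least $\log(1+X)$.

Given the past, $X$ is a sum of squares of affine functions of the independent vectors $w(t)$. Its conditional second moment is therefore at most a constant times its squared conditional mean. That mean is at least
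$$cN\sum_{j\le5N}\operatorname{tr}\big(\Xi_j^TG_s^{-1}\Xi_j\big)\ge cN\omega^2.$$
Applying the Paley–Zygmund inequality and summing over blocks gives
$$M\,\mathbb E\min\{1,N\omega^2\}\lesssim\mathbb E\log\det G\lesssim L^2.$$
So $N\omega^2\le M^{-1/2}$, except with probability $O(L^2/\sqrt M)$. We work on this event and that of Lemma IV.2.

*Impulse responses.* Follow an impulse $|w|\le1$ by the input of Lemma IV.1(a), scaled to the state $x(1)$, with $s=N$. The resulting trajectory has mass $O(1)$ and vanishes after time $5N$. By Minkowski's inequality, $\sum_t\gamma(\psi(t))^2\lesssim\omega^2$. Its cost in (6), counted from any time $j\ge1$, is thus $O(1/N)$.

For $t\ge1$, it obeys $z(t+1)=\widehat A\psi(t)+Sr(t)$, where $r(t)=(\Theta-\widehat\Theta)\psi(t)+d(t)$. These errors satisfy
$$\sum_t|r(t)|\lesssim\sqrt NL\omega+e^{-cL}=o(1).$$
For each $t\ge j$, subtract the optimal trajectory of (6) started from $Sr(t)$ at time $t+1$. What remains is feasible for (6). With $\beta_i:=\max_{|\xi|\le1}\sqrt{V_i(S\xi)}$, the triangle inequality gives
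$$\sqrt{V_i(z(j))}\le O(N^{-1/2})+o(1)\beta_i,\qquad1\le j\le N,$$
uniformly in $i$. For $w=\mathrm{col}(0,\xi)$ we have $z(1)=S\xi$, so $\beta_i\lesssim N^{-1/2}$. The steering input does not affect these windows. Hence every impulse response satisfies
$$\sqrt{V(z(j))}\lesssim|w|/\sqrt N,\qquad1\le j\le N.\tag{15}$$

Since $A_K$ is stable, any window $z$ is produced from rest in $L$ steps with mass $O(\sqrt L|z|)$. Therefore $V(z)\lesssim L|z|^2/N$, and so $V(z)\le|z|^2$. Also $V(z)\ge|z|^2/|G|$, with $|G|\le N^{O(1)}$.

*Gain and contraction.* Define the quadratic form
$$\mathcal Q(\psi):=\sqrt M\gamma(\psi)^2+(1+1/N)V(\widehat A\psi),$$
so that $V(z)=\min_u\{|u|^2+\mathcal Q(\psi)\}$. For $\psi=\mathrm{col}(0,\xi)$ we have $\gamma(\psi)\le\omega|\xi|$. Moreover, $\widehat A\psi$ differs from the first window of an input impulse response by $S(\widehat\Theta-\Theta)\psi$. Hence $\mathcal Q(\mathrm{col}(0,\xi))\lesssim|\xi|^2/N$. The first-order condition in $u$ and Cauchy–Schwarz now give $|K_{\rm r}z|^2\lesssim V(z)/N$.

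For $\psi=\mathrm{col}(z,K_{\rm r}z)$, we have $\sqrt{V(\mathcal Lz)}\le\sqrt{V(\widehat A\psi)}+O(L/\sqrt N)\gamma(\psi)$. By Cauchy–Schwarz,
$$V(\mathcal Lz)\le\Big(\frac N{N+1}+\frac{O(L^2)}{N\sqrt M}\Big)\mathcal Q(\psi)\le\Big(1-\frac1{2N}\Big)V(z).$$

*The state after the experiment.* Put $s=\lfloor N/(2n)\rfloor$, and reduce $X^l$ modulo the characteristic polynomial of $A^s$ by Newton interpolation. The roots lie in the closed unit disc, so the $i$th divided difference is at most $\binom li$. The remainder thus has absolute coefficient sum at most $(1+2l)^{n-1}$.

It follows that every $A^j$ with $j\le2MN$ is a combination of powers below $N/2$, with absolute coefficient sum $M^{O(1)}$. For $j>L$, the window of an impulse response is a fixed linear function of $A^{j-L-1}x(1)$. So (15) extends to $j\le2MN$, with an extra factor $M^{O(1)}$.

The state $x(0)$ is reached from rest in $n$ steps with mass $O(R)$. The forced part of $z(t_1)$ is the image of $(w(t))_{t<t_1}$ under a deterministic matrix of rank $O(L)$. It is unchanged if this sequence is projected onto the row space of that matrix. The projection has expected energy $O(L)$, so its mass is at most $M\sqrt{MN}$, except with probability $O(L/M^2)$. Hence
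$$\sqrt{V(z(t_1))}\le M^{O(1)}\big(R+M\sqrt{MN}\big)/\sqrt N\le R.\qquad\blacksquare$$

**Lemma IV.4:** *With probability $1-O(L^2/\sqrt M)$, the phase is completed, and the experiment and each recovery cost at most $H/2$.*

*Proof:* Condition on an experiment for which the conclusions of Lemma IV.3 hold. For fixed $t\ge t_1$, the vector
$$\zeta(t,j):=\sum_{i<j}\mathcal L^{j-1-i}Se(t+i)$$
is centred Gaussian, with $\mathbb EV(\zeta(t,j))\lesssim1$. So $V(\zeta(t,j))\le L$ for all $t,j\le2T$, except with probability $O(T^2e^{-cL})$.

The vector $\mathcal K\zeta(t,NL)$ is centred Gaussian in $\mathbb R^n$, with second moment at most $N^{O(1)}$. It lies in the unit ball with probability at least $N^{-O(1)}$, independently over disjoint blocks of length $NL$. Except with probability $O(Te^{-L})$, every subinterval of $[t_1,2T]$ of a suitable length $N^{O(1)}$ contains such a *good* block. We work on these events and that of Lemma IV.2.

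A recovery starts either at $t_1$ or one step after a window in $\mathcal Z_R$. In the second case $|z|\lesssim LR$ by (5). In both cases it starts with $V(z)\le R^3$. While it lasts,
$$z(t+j)=\mathcal L^jz(t)+\zeta(t,j)+O(e^{-cL}).$$
Hence $V(z)\lesssim R^3$ throughout. This gives $|z|\le N^{O(1)}$ and $|K_{\rm r}z|^2\lesssim R^3/N$, so the inputs lie in $\mathcal U$.

If the recovery covers a good block, then (5) gives $|x|\le2$ at the end of that block. The next $L$ outputs are at most $L^{O(1)}\le M$, so the recovery ends within $L$ further steps.

Each recovery therefore has length and cost at most $N^{O(1)}\le H/2$, and the same bound holds for the experiment. Planning takes place in $\mathcal Z_R$ and recoveries end there. So the phase is completed before time $2T$. ∎

The next lemma is where Theorem IV.2 enters. It shows that confining the plan to $\mathcal Z_R$ costs almost nothing.

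**Lemma IV.5:** *On the event of Lemma IV.2, every plan satisfies $\widehat J\le J^\star+3H/T$.*

*Proof:* Put $\alpha=1-1/T$ and $\rho(x):=H\max\{0,|x|-\sqrt R\}$. Let $W$ be the $\alpha$-discounted value function of (2) for the convex stage cost
$$\ell(x,u)-J^\star+\rho(x)+(1-\alpha)\mathbb Eh(x^+),\qquad x^+:=Ax+Bu+Ke.$$
By (8), this cost is at least $\rho(x)+h(x)-\alpha\mathbb Eh(x^+)$, with equality under the optimal feedback of Theorem IV.2. Telescoping gives
$$h(x)+\rho(x)\le W(x)\le h(x)+\sum_t\alpha^t\,\mathbb E\rho(x(t)),$$
where the expectation is under that feedback.

If $|x|\lesssim M$, then (9) with $\lambda=R^{1/3}$ and Cauchy–Schwarz bound the sum by $T^{O(1)}e^{-\lambda^\kappa/2}\le1$. Thus $W(\mathcal Kz)\le H/2$ on $\mathcal Z_M$. Also $0\le W\le T^{O(1)}$ on $\{|x|\le2T\}$. By convexity, $W$ is $T^{O(1)}$-Lipschitz on $\{|x|\le T\}$.

Define $\varphi(z):=\min\{H,W(\mathcal Kz)\}$ on $\mathcal Z_R$ and $\varphi:=H$ elsewhere. Suppose $\varphi(z)<H$. Then $x:=\mathcal Kz$ has $|x|\le\sqrt R+1$. Let $u$ attain the minimum in the Bellman equation for $W(x)$, so that
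$$\ell(x,u)+\alpha\mathbb EW(x^+)\le\varphi(z)+J^\star.$$
Put $y=\Theta\psi+e$ and $z^+=\Pi\psi+Sy$. The definition of $\mathcal K$ gives $\mathcal Kz^+=x^++O(e^{-cL})$. Furthermore, $z^+\in\mathcal Z_R$ except with probability $e^{-cR^2}$. Since $\min\{H,W\}\le\alpha W+H/T$, we obtain
$$\mathbb E\big[f(u,y)+\varphi(z^+)\big]\le\varphi(z)+J^\star+2H/T.$$

The integrand in (7) takes values in $[0,2H]$. By Lemma IV.2, $Q_\varphi(z,u)$ is therefore at most the left side. Hence $\mathcal T_J\varphi\le\varphi$ for every $J\ge J^\star+2H/T$. By monotonicity, $\varphi_J\le\varphi\le H/2$ on $\mathcal Z_M$. Rounding to a multiple of $1/T$ gives the claim. ∎

*Proof (Theorem IV.1(ii)):* **One phase.** Consider a phase as above, on the events of Lemmas IV.2 and IV.4. Let $s$ be a time at which step 4 applies an input, and let $\widehat h_s,\chi_s$ belong to the current plan. Then $|y(s)|\lesssim R$, so the stage cost is below $H$. The fixed point equation and Lemmas IV.2 and IV.5 give
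$$f(u(s),y(s))-J^\star\le\widehat h_s(z(s))-\widehat h_s(z(s+1))+4H\chi_s(\psi(s))+\frac{3H}T+\delta_s.\tag{16}$$
Here $\delta_s$ is $\min\{f(u(s),y(s)),H\}+\widehat h_s(z(s+1))$ minus its conditional mean, and $\delta_s:=0$ at all other times. These are martingale differences bounded by $2H$. By Azuma's inequality, $\sum_{s<t}\delta_s\lesssim H\sqrt{Lt}$ for all $t\le2T$, except with probability $O(Te^{-L})$.

There are $O(L^2)$ updates. By the update rule, (14) and Cauchy–Schwarz, the sum of $\chi_s(\psi(s))$ over planning times $s<t$ is $O(ML\sqrt t)$.

Between updates, the $\widehat h$ terms in (16) telescope, except across a recovery. Such a recovery starts where $\widehat h=H$ and ends where $\widehat h\le H/2$. It thus contributes at most $-H/2$ to the telescoping sum, which pays for its cost. Each update, the experiment, and the first and last recovery contribute $O(H)$.

Consequently, with probability at least $1-k^{-2}$, the phase is completed and
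$$\sum_{s<t}\big(f(u(s),y(s))-J^\star\big)\le H^2\sqrt t\quad\text{for all }t\text{ in the phase}.\tag{17}$$

**All phases.** We now use global time and index parameters by level. Each phase is finite, and levels increase strictly. Almost surely, $|e(t)|\le\log t$ for all large $t$.

After an abort at a large time $t$, we have $|x(t)|\le t^{n+1}$ and the new level is at least $t$. After a completed phase of large level $k$, we have $t\lesssim T_k$, and (3) gives $|x(t)|\lesssim R_k$, hence $|x(t)|\le R_{k+1}$. So almost surely all but finitely many phases start with $|x|\le R$.

The $i$th phase has level at least $i$. For large $i$, the probability that it starts with $|x|\le R$, yet is aborted or violates (17), is at most $i^{-2}$. By the Borel–Cantelli lemma, all but finitely many phases are completed and satisfy (17).

Let a large time $t$ lie in a phase of level $k$. The preceding phase had level $k-1$ and was completed, so $t\ge T_{k-1}$ and $k\le1+\log_2\log_2t$. The excess cost up to $t$ is at most a finite random constant plus $kH_k^2\sqrt t=k\,2^{2k^5}\sqrt t$. This is eventually below the stated bound. ∎

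## V. Example

The linearized quadcopter of [1, Sec. V] has twelve states and four inputs. All eigenvalues equal $1$, with Jordan blocks of sizes $4,4,2,2$. Each input lies in $[-0.7007,0.2993]$, and the cost is $\|u\|_1+200\|y-r\|_1$.

For a constant reference $r$ and nondegenerate Gaussian process and measurement noise, (A1)–(A4) hold with $q=1$. Algorithm 1 therefore attains the optimal average cost at every noise level. The plant violates $\|A\|\le1$ in every coordinate system, so it is not covered by the stability results of [9], [10]. The choice $q=2$ covers linear quadratic Gaussian control with hard input bounds and a positive definite output weight.

## VI. Conclusion

For controllable and observable systems with spectral radius at most one and nondegenerate Gaussian noise, input/output data suffice to attain the optimal average convex cost under hard input constraints. The almost sure regret is $t^{1/2+o(1)}$. The DeePC regularizer supplies both the robustness needed for recovery and the optimism needed for learning.

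The result has three main limitations. The noise is Gaussian, whereas [1] allows general light-tailed laws. The time after which the bound holds is random, depends on the plant, and is very large for our parameters. Finally, planning requires dynamic programming over windows. Removing these limitations is left for future work.
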